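# Polynomial-Time Recovery of Sparse Sources With Limited Overlap From Linear Mixtures Using Nearly $L+r$ Designed Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the linear mixing multiple measurement vector (MMV) problem, $L$ sources in $\mathbb R^N$ with $r$ nonzero elements each are mixed by an unknown invertible matrix, and each mixture is measured $M$ times. The known spark condition for uniqueness needs $M\ge(L+1)r$, whereas counting unknowns only forces $M\ge L+r-1$. We show that, for noiseless data, suitably designed random matrices reach the counting bound to first order with polynomial-time decoding. For every fixed $\epsilon>0$, $(1+\epsilon)(L+r)+O(\log N)$ measurements recover the mixtures of any fixed sources of bounded overlap. If the number of sources is $O(\log N)$, then $(1+\epsilon)r+O(\log N)$ measurements suffice with no overlap assumption. For independent random sources with symmetric subexponential amplitudes, linear programming tolerates much heavier overlap. It uses $(1+\epsilon)(L+r)$ measurements whenever $r$, $N/L$ and $N/(r\sqrt L)$ exceed a fixed power of $\log N$. Finally, under the planted sparse vector conjecture, no efficiently generated matrix allows polynomial-time recovery of unrestricted sources from $(L+r)^{6/5-\epsilon}$ measurements.**

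***Index Terms*—Multiple measurement vectors (MMV), compressed sensing, blind source separation, measurement design, linear programming.**

## I. Introduction

Compressed sensing recovers a sparse vector $x\in\mathbb R^N$ from $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$ and $M\ll N$. For this single measurement vector problem, $2r$ noiseless measurements determine an $r$-sparse vector in polynomial time [2]. The MMV problem has the form $Y=\Phi X$ with $X\in\mathbb R^{N\times L}$, and its classical guarantees require $M$ to exceed the number of nonzero rows of $X$ [3], [4].

In multichannel recordings, the columns of $X$ are often mixtures of sources with different supports. Motivated by photoplethysmography, Fouladi, Chiu, Rao and Balasingham [1] studied the model

$$Y=\Phi X,\qquad X=SA, \tag{1}$$

where the $i$-th column of $S$ has $r_i$ nonzero elements and $A\in\mathbb R^{L\times L}$ is unknown and invertible. They proved that the sparsest $S$ gives the correct $X$ if

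$$\max_i r_i+\sum_{i=1}^L r_i<\mathrm{Spark}(\Phi). \tag{2}$$

They also proposed Bayesian algorithms and analyzed the minima of their cost function, without a guarantee that the iterations find $X$.

For $r_i=r$, condition (2) needs $M\ge(L+1)r$. It therefore charges a factor of order $L$ for not knowing $A$. However, $A$ has only $L^2$ elements, which is the content of $L$ rows of $Y$. The question addressed here is whether an efficient algorithm can pay only this additive price.

Several lines of work are related. Compressive source separation with known $A$ was analyzed in [5], and an optimization method for unknown $A$ was proposed in [6]. The common support can be found with fewer measurements than nonzero rows when many random measurement vectors are available [7], [8], but these results do not recover the values of $X$. Blind compressed sensing [9], [10] places the unknown basis between $\Phi$ and the sparse factor. In [10], the measurements are also divided into two parts with different roles.

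The closest earlier work is by Sharan, Tai, Bailis and Valiant [11]. For random sources and a sparse binary $\Phi$ with $O((L+r)\log N)$ rows, they showed that $(\Phi S)A$ is the sparsest factorization of $Y$. They proposed to factorize first and decompress afterwards, and we follow this order. Their theorem is a uniqueness statement and leaves a sparse factorization problem to be solved. Without compression, the ER-SpUD algorithm of Spielman, Wang and Wright solves that problem for random sources of density $O(1/\sqrt L)$ [12], [13]. Related linear programs were studied in [14], and evidence for the hardness of finding sparse vectors in subspaces was given in [15].

Our designs use the fact that every row of $X$ is produced by the same $A$. The measurements that identify $A$ may therefore ignore nearly all elements of every source. What remains of the sources is so sparse that they can be separated efficiently from little more than $L$ rows. A second block of rows then recovers each source in full.

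The main contributions, all for noiseless data and sources chosen independently of $\Phi$, are as follows:

- Polynomial-time recovery of $X$ from $(1+\epsilon)(L+r)+O(\log N)$ measurements for sources of bounded overlap (Theorem 1). No matrix and no decoder can improve the leading term $L+r$.
- The same leading term for independent random sources in a range of densities where $X$ may have no zero row (Theorem 2).
- Recovery of disjointly supported sources with arbitrary amplitudes and support sizes from $L+O(r\log N+\log^3N)$ measurements (Theorem 3).
- A conditional lower bound for all efficiently generated matrices, which shows that the sources must be restricted in some way (Theorem 4).

Section II states the problem. Section III introduces the block design. Section IV treats sources of bounded overlap, and Section V presents the linear programming algorithms. Section VI gives the conditional lower bound. Conclusions are in Section VII, and proofs are in the appendices.

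Notations:

- $\|x\|_p$ is the $\ell_p$ norm, and $\|x\|_0$ is the number of nonzero elements. A vector is $r$-sparse if $\|x\|_0\le r$.
- $\mathrm{col}(B)$ is the column space of $B$, and $e_j$ is the $j$-th coordinate vector.
- For a subspace $K$, $\mathrm{supp}(K)$ is the union of the supports of its vectors.
- A Gaussian matrix has independent $\mathcal N(0,1)$ elements.
- $\ell=\log N$, and $N$ exceeds an absolute constant. The positive constants $c,C$ may change from line to line, and $C_\epsilon$ depends on $\epsilon$.

## II. Problem Statement

The source matrix $S=[s_1\cdots s_L]$ has linearly independent columns, and $V=\mathrm{col}(S)=\mathrm{col}(X)$. The matrix $\Phi$ is drawn from a distribution of our choice, independently of $S$ and $A$. The decoder receives $\Phi$ and $Y$ and must return $X$ exactly.

**Remark 1.** *Arithmetic is exact, and a linear program of polynomial size counts as a polynomial-time step.*

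**Remark 2.** *Fixing the sources before drawing $\Phi$ is essential for going below (2). Suppose a null vector of $\Phi$ can be cut into nonzero $r$-sparse pieces $s_0,\dots,s_L$ with disjoint supports. Then $[s_1\cdots s_L]$ and $[s_1\cdots s_{L-1},\,-\sum_{i=0}^{L-1}s_i]$ both have the form (1), and they give the same $Y$.*

The benchmark is the following elementary count of unknowns.

**Lemma 1.** *Fix $\Phi$ and supports of mean size $\bar r$. Let the nonzero elements of $S$ and the elements of $A$ have a joint density. If $M<L+\bar r-1$, every decoder has probability zero of recovering $(S,A)$ up to permutation and scale. If the supports are disjoint, the same holds for recovering $X$.*

*Proof.* See Appendix A. □

## III. Matrices With Separate Unmixing and Decoding Blocks

We use three independent blocks,

$$\Phi=\begin{bmatrix}\Phi_1\\ \Phi_2\\ g^T\end{bmatrix},\qquad Y=\begin{bmatrix}Y_1\\ Y_2\\ y_0^T\end{bmatrix}, \tag{3}$$

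where $g$ is a Gaussian vector. The decoding block $\Phi_2$ only has to handle one sparse vector at a time.

**Lemma 2.** *For every $k$ and $\epsilon\in(0,1)$, any fixed $k$-sparse vector can be recovered with probability at least $1-N^{-3}$ from*

*(a) $2k$ measurements in time $N^C$, or*

*(b) $(1+\epsilon)k+C_\epsilon\ell$ measurements in time $N^{C_\epsilon}$.*

*Proof.* See Appendix B. □

Part (a) is Prony's classical method. Part (b) applies the idea of concatenated codes [16]. For random vectors of linear sparsity, the same rate is achieved by spatial coupling [17].

Recovery from (3) has four steps.

1. From $\Phi_1$ and $Y_1$, compute a finite list of candidate unmixing vectors $u\in\mathbb R^L$.
2. For each $u$, apply the decoder of Lemma 2 to $Y_2u=\Phi_2(Xu)$. Call the result, if there is one, $\hat x$.
3. Accept the pair $(u,\hat x)$ if $g^T\hat x=y_0^Tu$.
4. If $L$ accepted pairs have linearly independent $u_i$, return $[\hat x_1\cdots\hat x_L][u_1\cdots u_L]^{-1}$.

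The vector $g$ is independent of all the differences $\hat x-Xu$. Hence, almost surely, every accepted pair has $\hat x=Xu$, and any returned matrix equals $X$. The list is also independent of $\Phi_2$. Lemma 2 and a union bound therefore show that $X$ is returned with conditional probability at least $1-N^{-2}$ whenever

$$\text{the list contains $L$ linearly independent vectors $u$ with }\|Xu\|_0\le k. \tag{4}$$

It remains to obtain (4) with $k$ close to $r$ and with $\Phi_1$ having close to $L$ rows.

## IV. Recovery of Sources With Bounded Overlap

### A. The overlap of a source matrix

**Definition 1.** *Let $S$ have $r$-sparse columns, and let $1\le d\le L$ be an integer. The matrix $S$ has overlap at most $d$ if every subspace $K\subseteq V$ of dimension $j>d$ satisfies $|\mathrm{supp}(K)|\ge jr/d$.*

Every source matrix has overlap at most $L$. Smaller values follow from the supports.

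**Lemma 3.** *Let $S$ have $r$-sparse columns.*

*(a) If each source has at least $r/d$ indexes that belong to no other source, then $S$ has overlap at most $d$, for all amplitudes.*

*(b) If, for every $j$, any $j$ supports together cover at least $j\lceil r/d\rceil$ indexes, then $S$ has overlap at most $d$ for almost all amplitudes.*

*Proof.* See Appendix C. □

For instance, suppose that all supports have size $r$ and each index lies in at most $t\le r$ of them. Then the overlap is at most $\min(2t,L)$ for almost all amplitudes. In particular, this holds almost surely under the Gaussian prior of [1], for any positive variances on the supports.

### B. Algorithm and recovery condition

Fix $\epsilon\in(0,1)$ and set

$$\eta=\frac\epsilon3,\quad \Lambda=d\log\frac{eL}{d}+4\ell,\quad w=\Big\lceil\frac{24\Lambda}{\eta^2}\Big\rceil,\quad h=\max(\lceil\eta L\rceil,w),\quad q=\frac{4\Lambda}{\eta rh}. \tag{5}$$

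The block $\Phi_1$ has $L+2h$ rows. Its elements are independent. Each is $\mathcal N(0,1)$ with probability $q$ and zero otherwise. The block $\Phi_2$ is that of Lemma 2(b), with accuracy $\eta$ and $k=\lceil(1+\eta)r\rceil$.

To form the list, divide the rows of $Y_1$ into consecutive groups of size $\lfloor h/w\rfloor$, the last possibly smaller. For each set of at most $w$ groups, delete those groups and add a basis of the null space of the remaining matrix to the list. This step is a form of Prange's information set decoding [18]. Its analysis is related to Karger's sampling of matroids [19].

**Theorem 1.** *The above matrix has*

$$M\le(1+\epsilon)(L+r)+C_\epsilon\Big(d\log\frac{eL}{d}+\log N\Big) \tag{6}$$

*rows, and the algorithm runs in time $\big(N(eL/d)^d\big)^{C_\epsilon}$. For every fixed $S$ with $r$-sparse columns and overlap at most $d$, and every fixed invertible $A$, it returns $X$ with probability at least $1-1/N$.*

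*Proof.* See Appendix D. □

For fixed $\epsilon$, the time is polynomial in two cases of interest. The first is bounded $d$ with any number of sources. The second is $d=L=O(\log N)$, where the supports and amplitudes are arbitrary and $M=(1+\epsilon)r+O(\log N)$.

**Remark 3.** *Theorem 1 does not require the individual sources to be identifiable. For example, two of them may have the same support. If the supports are disjoint, $S$ and $A$ are obtained up to permutation and scale by grouping the parallel nonzero rows of $X$.*

### C. Example

Let $L=r$, and let the supports be disjoint and of size $r$, so that $d=1$. Condition (2) requires $M\ge r^2+r$. Lemma 1 requires $M\ge2r-1$. Theorem 1 gives polynomial-time recovery with $M\le(2+\epsilon)r+O(\log N)$ for every fixed $\epsilon>0$.

## V. Recovery by Linear Programming

The search in Section IV becomes expensive when the overlap grows. We now replace it by linear programs. Let $B\in\mathbb R^{n\times L}$, $n\le N$, have full column rank, and let $G$ be an $(L+m)\times n$ Gaussian matrix. Since $\mathrm{col}(GBA)=\mathrm{col}(GB)$, the following problem can be formed without knowing $A$:

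$$(P_a):\quad\min_x\|x\|_1,\quad\text{subject to } Gx\in\mathrm{col}(GB)\text{ and } a^Tx=1. \tag{7}$$

This is a compressed version of the programs in [12], [14]. The next lemma converts an optimality certificate on $\mathrm{col}(B)$ into one for (7). It uses the Gaussian least squares argument found, for example, in [20].

**Lemma 4.** *Fix $B$ and a nonzero $b\in\mathrm{col}(B)$ with support $I$. Assume that the multiples of $b$ are the only vectors of $\mathrm{col}(B)$ supported in $I$. Fix $a$, $\lambda>0$ and $f\perp\mathrm{col}(B)$ such that $v=\lambda a+f$ equals $\mathrm{sign}(b)$ on $I$ and has magnitude at most $3/4$ elsewhere. If*

$$m\ge C\big(|I|+(1+\|f\|_2^2)\,\ell\big), \tag{8}$$

*then $b/(a^Tb)$ is the unique solution of $(P_a)$ with probability at least $1-N^{-10}$.*

*Proof.* See Appendix E. □

For a source with $r$ equal magnitudes and $a=e_j$, the norm of $f$ is of order at least $r$, so (8) asks for order $r^2\ell$ extra rows. Both designs below are chosen to reduce this norm.

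### A. Independent sources with heavy overlap

Let the elements of $S$ be independent copies of $\delta\xi$. Here $\delta$ is Bernoulli with mean $\theta=r/N$. The amplitude $\xi$ is independent of $\delta$, has a symmetric density and unit variance, and satisfies $\mathbf E e^{|\xi|/\kappa}\le2$. Gaussian and Laplacian amplitudes are included. Constants for this model may depend on $\kappa$. On average, $Lr/N$ sources are active at each index. Set

$$\Delta=\frac{Lr}{N}+\ell,\qquad n=\Big\lceil\frac{C_1\Delta\ell^2}{\theta}\Big\rceil,\qquad m=\lceil C_2\Delta^2\ell^5\rceil. \tag{9}$$

Take $\Phi_1=[G\ \ 0]$, so that $Y_1=GBA$, where $B$ consists of the first $n$ rows of $S$. As in the all-pairs version of ER-SpUD [13], solve $(P_a)$ for every $a=e_j\pm e_{j'}$ with $j<j'\le n$. For each feasible program, take a solution $x$ and add the vector $u$ with $Y_1u=Gx$ to the list. Use Lemma 2 with $k=\lceil r+10\sqrt{r\ell}\rceil$.

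**Theorem 2.** *There are constants $C_0,C_1,C_2$ with the following property. Let $S$ follow the above model, let $A$ be invertible, and assume*

$$C_0\Delta\log^2N\le r\le\frac{N}{C_0\Delta}. \tag{10}$$

*For every $\epsilon\in(0,1)$, with probability at least $1-1/N$, the algorithm recovers $X$, and recovers $S$ up to permutation and scale, from*

$$M\le L+(1+\epsilon)r+C\Delta^2\log^5N+C_\epsilon\log N \tag{11}$$

*measurements in time $N^{C_\epsilon}$. If $(1+\epsilon)r$ is replaced by $(2+\epsilon)r$, the exponent in the running time is an absolute constant.*

*Proof.* See Appendix F. □

If $r$, $N/L$ and $N/(r\sqrt L)$ are all at least $\log^8N$, then (10) holds for large $N$ and the last two terms of (11) are $o(L+r)$. Up to logarithms, this reaches the density $1/\sqrt L$ at which ER-SpUD separates uncompressed mixtures.

As an example, take $L=r$ and $N=r^{7/4}$. About $r^{1/4}$ sources are active at each index. With high probability $X$ has no zero row, and (2) fails for every $M<N$. Nevertheless, $(2+\epsilon)r$ measurements suffice for large $r$.

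### B. Disjoint supports of unequal sizes

The identifiability results for $S$ in [1] assume disjoint supports, with no relation among their sizes. No single sampling rate suits all sizes, so we use heavy-tailed weights:

$$\Phi=G\,\mathrm{diag}\{E_1^{-2},\dots,E_N^{-2}\}, \tag{12}$$

where $G$ is Gaussian and the $E_t$ are independent standard exponential variables. Such scalings are a known tool in streaming algorithms [21].

Let $B=\mathrm{diag}\{E_t^{-2}\}S$, and solve $(P_a)$ for $a=e_1,\dots,e_N$. Among the $r$-sparse solutions, keep one for each support that is minimal under inclusion. Removing the weights gives the source estimates, and least squares gives the mixing matrix.

**Theorem 3.** *Let the sources be any fixed nonzero $r$-sparse vectors with disjoint supports, and let $A$ be invertible. If $\Phi$ is given by (12) and*

$$M\ge L+C(r\log N+\log^3N), \tag{13}$$

*then, with probability at least $1-1/N$, these $N$ linear programs recover $X$, and recover $S$ and $A$ up to permutation and scale.*

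*Proof.* See Appendix G. □

## VI. Necessity of a Restriction on the Sources

With $d=L$, Theorem 1 recovers the mixtures of arbitrary sources from $O(L+r+\log N)$ measurements, in time exponential in $L$. We give evidence that no other matrix makes this polynomial.

In the planted sparse vector problem, one observes $Z\in\mathbb R^{N\times D}$. Under the null hypothesis, $Z$ is Gaussian. Under the planted hypothesis, $Z=[g_1\cdots g_{D-1}\ s]\,O$, with all components independent. The $g_i$ are Gaussian vectors, and $O$ is a uniform orthogonal matrix. Each element of $s$ is independently $\mathcal N(0,1/\theta)$ with probability $\theta$ and zero otherwise.

Mao and Wein [15] showed that a spectral method succeeds when $D\theta\ll\sqrt N$ and that low-degree polynomial tests fail when $D\theta\gg\sqrt N$. This supports the following unproved assumption, which we state in the model of Remark 1.

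**Conjecture 1.** *Fix $\alpha,\gamma\in(0,1)$ with $\alpha-\gamma>1/2$, and let $D=\lceil N^\alpha\rceil$ and $\theta=N^{-\gamma}$. No polynomial-time test distinguishes the two hypotheses with constant advantage.*

**Theorem 4.** *Assume Conjecture 1 and fix $\gamma\in(0,1/6)$. There are $L,r=O(N^{1-\gamma})$ for which the following is impossible: a matrix with $M<N$ rows is generated in polynomial time, and a polynomial-time decoder recovers each $X=SA$ with $r$-sparse sources with probability at least $1/2$.*

*Proof.* See Appendix H. □

Letting $\gamma$ approach $1/6$ rules out $(L+r)^{6/5-\epsilon}$ measurements for unrestricted sources.

## VII. Conclusion

For sources of bounded overlap, and for independent random sources of density up to nearly $1/\sqrt L$, an unknown mixing matrix was shown to cost only about $L$ additional measurements. The total matches the counting bound to first order and is reached in polynomial time. Under Conjecture 1, this cannot hold for all sources.

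The results require noiseless data and the freedom to design $\Phi$. They do not cover a prescribed dictionary, such as the DCT matrix in the heart rate experiment of [1]. The exponents $C_\epsilon$ are large, so the linear programming versions with fixed exponents are the natural ones to implement. Their behavior under noise remains open.

## Appendix A: Proof of Lemma 1

Scale the first nonzero element of each source to one, and absorb the scales into $A$. The remaining parameters have a density on $\mathbb R^p$, where $p=L(\bar r-1)+L^2>ML$. The map from these parameters to $Y$ is polynomial. Outside an algebraic null set, its Jacobian has constant rank less than $p$. By the constant rank theorem, its fibers are parallel slices of positive dimension in suitable local coordinates.

The set on which a measurable decoder succeeds meets each fiber in at most $L!$ points. By Fubini's theorem, it has measure zero. For a randomized decoder, condition on its randomness. The last assertion follows from Remark 3.

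## Appendix B: Proof of Lemma 2

For (a), a Vandermonde matrix with $2k$ rows and distinct nonzero nodes allows every $k$-sparse vector to be recovered in polynomial time [2].

For (b), let $\zeta=\epsilon/7$, $b=\lceil\zeta^{-3}\rceil$ and $t=\lceil(1+\zeta)b\rceil$. By (a), we may assume $k\ge2(t+1)^2\zeta^{-2}\ell$. Assign each index independently and uniformly to one of $\lceil k/b\rceil$ buckets. Measure each bucket with $t+1$ Gaussian rows. Append the matrix of (a) for sparsity $\lceil2\zeta k\rceil$. The total number of rows is at most $(1+7\zeta)k+C_\epsilon$.

Let $x'$ be the part of the signal in one bucket. Almost surely, for every set $T$ of at most $t$ indexes in the bucket, the Gaussian block is injective on the span of $x'$ and $\{e_j:j\in T\}$. Hence any $t$-sparse solution equals $x'$. Exhaustive search recovers all buckets with at most $t$ nonzero elements and finds no solution in the others.

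A given nonzero element shares its bucket with a binomial number of others, whose mean and variance are at most $b$. By Chebyshev's inequality, it is unrecovered with probability at most $1/(\zeta^2b)\le\zeta$. Moving one index changes the number of unrecovered elements by at most $t+1$. By the bounded differences inequality, this number exceeds $2\zeta k$ with probability at most

$$\exp\big(-2\zeta^2k/(t+1)^2\big)\le N^{-3}.$$

After the recovered part is subtracted, the appended rows recover the rest.

## Appendix C: Proof of Lemma 3

For (a), the expansions of the vectors of a $j$-dimensional subspace involve at least $j$ sources. The support of the subspace contains all private indexes of these sources.

For (b), let $\sigma=\lceil r/d\rceil$. Apply Hall's theorem to $\sigma$ copies of each support. This assigns $\sigma$ indexes to each source, all distinct. We obtain $\sigma$ submatrices of $S$ of size $L\times L$, on disjoint row sets, each with a nonzero diagonal. Their determinants are nonzero polynomials in the amplitudes, so all are invertible for almost all amplitudes. Restriction to each row set is then injective on $V$. A $j$-dimensional subspace therefore has at least $j$ support indexes in each of the $\sigma$ sets.

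## Appendix D: Proof of Theorem 1

The bound (6) follows from (5) and Lemma 2. Note that $q\le1$ and $L+2h\le3h/\eta$. Since $\lfloor h/w\rfloor\ge h/(2w)$, there are at most $7w/\eta$ groups. The number of sets of at most $w$ groups is thus at most $(7e/\eta)^w\le e^{C_\epsilon\Lambda}$, which gives the running time. It remains to prove (4).

Fix a source $s_i$ with support $I$. The number of rows of $\Phi_1$ with a nonzero element in $I$ is binomial, with mean at most $(3h/\eta)qr=12\Lambda/\eta^2$. By the Chernoff bound, it exceeds $w$ with probability at most $e^{-4\Lambda}\le N^{-4}$.

Condition on the columns of $\Phi_1$ indexed by $I$, and suppose this number is at most $w$. Delete the groups containing these rows. This is one of the deletions tried by the algorithm, and it leaves at least $L+h$ rows. The remaining rows vanish on $I$, and their elements outside $I$ retain their original independent distribution.

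Start with $K=V$. Reveal the remaining rows one at a time, intersecting $K$ with the null space of each. Throughout, $s_i\in K$. Call $K$ *wide* if $|\mathrm{supp}(K)\setminus I|>\eta r$. Let $x_j=\max(1,j/d)$. If $K$ is wide and has dimension $j$, then

$$|\mathrm{supp}(K)\setminus I|\ge\frac{\eta r}{2}x_j. \tag{14}$$

For $j\le2d$, this follows from wideness. For $j>2d$, Definition 1 gives the lower bound $jr/d-r\ge jr/(2d)$.

If the next row has a nonzero element in $\mathrm{supp}(K)$, it reduces the dimension almost surely, because its nonzero elements are Gaussian. By (14), it fails to reduce the dimension with conditional probability at most $e^{-\beta x_j}$, where $\beta=q\eta r/2=2\Lambda/h$.

Let $F_j$ count the failures that occur while $K$ is wide and has dimension $j$. Given the history before this stage, $\Pr(F_j\ge t)\le e^{-\beta x_jt}$ for integers $t\ge0$. Comparison with a geometric variable gives

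$$\mathbf E\big\{e^{\beta F_j/2}\mid\text{history}\big\}\le\frac{1-e^{-\beta x_j}}{1-e^{-\beta(x_j-1/2)}}\le\frac{x_j}{x_j-1/2}\le e^{1/x_j}. \tag{15}$$

The middle inequality uses the concavity of $1-e^{-x}$. Since $\sum_{j=1}^L1/x_j\le d\log(eL/d)$, Markov's inequality yields

$$\Pr\Big(\sum_jF_j\ge h\Big)\le\exp\Big(d\log\frac{eL}d-\Lambda\Big)=N^{-4}. \tag{16}$$

If the final $K$ is wide, then so were all earlier ones. The dimension drops at most $L-1$ times, so at least $h$ failures must have occurred. Thus, except with probability $2N^{-4}$, the final subspace $K_i$ contains $s_i$ and has support of size at most $(1+\eta)r$.

The list contains a basis of $\{u:Xu\in K_i\}$, and $K_1+\dots+K_L=V$. Hence (4) holds with probability at least $1-2N^{-3}$. Section III completes the proof.

## Appendix E: Proof of Lemma 4

Let $P$ be the orthogonal projector onto $\mathrm{col}(B)$, and let $P^\perp$ be the complementary projector. Let $\Xi$ be an orthonormal basis of $\mathrm{col}(GB)^\perp$, chosen as a function of $GP$. Since $GP^\perp$ is independent of $GP$, the matrix $\Psi=\Xi^TG$ has $m$ independent $\mathcal N(0,P^\perp)$ rows. The first constraint in (7) is $\Psi x=0$.

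Let $H$ be the span of $f$ and $\{P^\perp e_t:t\in I\}$, and let $P_H$ be its projector. By (8), $\dim H\le m/4$. The smallest singular value of an $m\times p$ Gaussian matrix is at least $\sqrt m-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$. Hence, except with probability $e^{-m/32}$, the restriction of $\Psi$ to $H$ has smallest singular value at least $\sqrt m/4$.

On this event, the minimum norm solution of $P_H\Psi^Ty=f$ satisfies $\|y\|_2\le4\|f\|_2/\sqrt m$. It depends only on $\Psi P_H$. Write

$$\Psi^Ty=f+z,\qquad z=(P^\perp-P_H)\Psi^Ty.$$

The vector $z$ vanishes on $I$, because $e_t\in\mathrm{col}(B)+H$ for $t\in I$. Given $\Psi P_H$, its elements are centered Gaussian variables with variance at most $\|y\|_2^2$. By (8), $\|z\|_\infty<1/4$ with the required probability.

Thus $v'=\lambda a+\Psi^Ty$ equals $\mathrm{sign}(b)$ on $I$ and has magnitude less than one elsewhere. Since $\Psi b=0$, we have $\|b\|_1=\lambda a^Tb$. Therefore $b/(a^Tb)$ is feasible and has objective value $\lambda$.

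Every feasible $x$ satisfies $\|x\|_1\ge v'^Tx=\lambda$, and equality forces $x$ to be supported in $I$. In that case, $P^\perp x\in H$ and $\Psi P^\perp x=0$, so $P^\perp x=0$. By assumption, $x$ is then a multiple of $b$.

## Appendix F: Proof of Theorem 2

Choose $C_1$ large, and then choose $C_0$ and $C_2$ large in terms of $C_1$. Let $b_1,\dots,b_L$ be the columns of $B$, and put $\nu=\theta n$ and $\rho=\nu\,\mathbf E|\xi|$. By (9) and (10),

$$C_1L\ell^2\le n\le N,\qquad C_1\Delta\ell^2\le\nu\le2C_1\Delta\ell^2,\qquad\theta\Delta\le1/C_0. \tag{17}$$

The moment assumptions give $c\le\mathbf E|\xi|\le1$ and $\Pr(|\xi|\ge1/2)\ge c$.

Below, "with high probability" means except with probability $O(N^{-10})$. Union bounds are taken over $O(N^4)$ events. Unnumbered constants in steps 1–3 do not depend on $C_0,C_1,C_2$.

*1) Concentration.* Let $\chi_t$ be independent copies of $\delta\xi$. Since $\mathbf E|\chi_t|^p\le2\theta\,p!\,\kappa^p$, Bernstein's inequality gives, for a fixed vector $\alpha$ and with probability $1-O(N^{-20})$,

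$$\Big|\sum_t\alpha_t\chi_t\Big|+\Big|\sum_t\alpha_t(|\chi_t|-\mathbf E|\chi_t|)\Big|\le C\big(\|\alpha\|_2\sqrt{\theta\ell}+\|\alpha\|_\infty\ell\big). \tag{18}$$

Together with the Chernoff bound, this gives the following with high probability.

- Each element of $B$ has magnitude at most $C\ell$.
- Each row has at most $C\Delta$ nonzero elements and $\ell_1$ norm at most $C\Delta$. Its squared $\ell_2$ norm is therefore at most $C\Delta\ell\le\mu\nu$, where $\mu=C/(C_1\ell)$.
- Each column has at most $2\nu$ nonzero elements and $\ell_1$ norm in $[0.99\rho,1.01\rho]$.

Any fixed submatrix $R$ of $B$ with at least $n/2$ rows also satisfies, with high probability,

$$\nu/4\le\lambda_{\min}(R^TR)\le\lambda_{\max}(R^TR)\le2\nu. \tag{19}$$

To prove this, replace by zero each row of $R$ whose squared norm exceeds $\mu\nu$. By symmetry, the covariance of a truncated row is $\theta'$ times the identity. By Cauchy–Schwarz, $0.9\theta\le\theta'\le\theta$.

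The matrix Chernoff bound [22] concerns a sum of independent positive semidefinite matrices of size at most $L$ and norm at most $t$. If the mean of the sum is $s$ times the identity, its spectrum lies in $[0.6s,1.4s]$ except with probability $2Le^{-cs/t}$. Here $s\in[0.45\nu,\nu]$ and $t=\mu\nu$, which gives (19).

*2) Choice of $a$.* Fix a source $i$. Call row $t$ *dominated* if $|B_{ti}|\ge1/2$ and $|B_{ti}|>|B_{tl}|$ for all $l\ne i$. By exchangeability, this has probability at least

$$L^{-1}\big(1-(1-c\theta)^L\big)\ge c\min(\theta,1/L).$$

By (17), there are at least $100\ell$ dominated rows with high probability. Sort them by $|B_{ti}|\in[1/2,C\ell]$ and form disjoint consecutive pairs. In all but $\log_2(2C\ell)$ pairs, the two magnitudes are within a factor of two. This leaves at least $40\ell$ pairs.

Condition on $b_i$ and on the set of dominated rows. The other elements of these rows remain independent. Each is conditioned to have magnitude below a threshold, so it is nonzero with probability at most $\theta$. Thus a pair has another source active in both rows with probability at most $L\theta^2\le1/2$, independently across pairs. With high probability, some pair $(j,j')$ has no such source.

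For this pair, set $a=\mathrm{sign}(B_{ji})e_j+\mathrm{sign}(B_{j'i})e_{j'}$. Then

$$a^Tb_i\ge1,\qquad|a^Tb_l|\le\tfrac23\,a^Tb_i\quad(l\ne i). \tag{20}$$

*3) The certificate.* We now treat each fixed triple $(i,j,j')$ and take a union bound, so the selection in step 2 introduces no conditioning. Condition on rows $j,j'$. Suppose that source $i$ is active in both, that (20) holds, and that each has at most $C\Delta$ nonzero elements.

Let $J$ be the set of sources active in these two rows, and let $T$ be the union of their supports in $B$. By step 1 and (17), $|T|\le C\Delta\nu\le n/2$.

For $l\in J$, let $T_l$ be the set of rows other than $j,j'$ in which $l$ is the only active member of $J$. Each such row belongs to $T_l$ independently with probability $\theta(1-\theta)^{|J|-1}\ge0.995\,\theta$. By (18), applied with this probability in place of $\theta$, we have with high probability

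$$\sum_{t\in T_l}|B_{tl}|\ge0.98\rho. \tag{21}$$

In particular, $|b_l^T\mathrm{sign}(b_i)|\le0.03\rho$ for $l\in J\setminus\{i\}$.

Put $\lambda=\|b_i\|_1/(a^Tb_i)\le2\nu$. Define $z$ to equal $\mathrm{sign}(b_i)$ on the support of $b_i$, to equal $\alpha_l\,\mathrm{sign}(b_l)$ on $T_l$ for $l\in J\setminus\{i\}$, and to vanish elsewhere. These sets are disjoint. Choose

$$\alpha_l=\frac{\lambda a^Tb_l-b_l^T\mathrm{sign}(b_i)}{\sum_{t\in T_l}|B_{tl}|},\qquad\text{so that}\qquad|\alpha_l|\le\frac{\frac23(1.01)+0.03}{0.98}<\frac34 .$$

Then $b_l^Tz=\lambda a^Tb_l$ for every $l\in J$.

It remains to cancel the inner products with the other sources, if there are any. Condition also on the columns in $J$. Let $R$ and $R'$ be the submatrices of the remaining columns on rows $T^c$ and $T$, respectively. Rows $j,j'$ of $R'$ vanish. All other elements of $R$ and $R'$ are independent with the original distribution, so (19) applies to $R$. Define

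$$v_T=z_T,\qquad v_{T^c}=-R(R^TR)^{-1}R'^Tz_T. \tag{22}$$

For $l\notin J$, we obtain $b_l^Tv=0=\lambda a^Tb_l$. The inner products for $l\in J$ are unchanged. Hence $f=v-\lambda a$ is orthogonal to $\mathrm{col}(B)$.

Each row of $R(R^TR)^{-1}$ has norm at most $4\sqrt{\mu/\nu}$. Given $R$, an element of $v_{T^c}$ is a linear form in the elements of $R'$. Its coefficients have $\ell_2$ norm at most $4\sqrt{\mu n/\nu}$ and maximum magnitude at most $4\sqrt{\mu/\nu}$. By (18), with high probability,

$$\|v_{T^c}\|_\infty\le C\sqrt{\mu\ell}\le3/4.$$

Applying (19) to $R$ and to $B$ gives $\|v\|_2\le4\|z\|_2\le4\sqrt{|T|}$. Consequently,

$$\|f\|_2^2\le C(\Delta\nu+\nu^2)\le C\nu^2.$$

Finally, suppose that $Bx$ is supported in the support of $b_i$. Its rows in $T^c$ force $x_l=0$ for $l\notin J$, because $R$ is injective. Its rows in $T_l$ then force $x_l=0$ for $l\in J\setminus\{i\}$.

*4) Recovery of $X$.* For large $C_2$, all assumptions of Lemma 4 hold, and $G$ is independent of $B$. Thus a nonzero multiple of every $b_i$ solves one of the programs uniquely. Since $B$ is injective, the corresponding $Xu$ is a multiple of $s_i$. By the Chernoff bound, $\|s_i\|_0\le k\le1.1r$ with high probability, so (4) holds.

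Since $k\le(1+\epsilon/3)r+C_\epsilon\ell$, Lemma 2(b) with accuracy $\epsilon/3$ gives (11). Lemma 2(a) gives the version with $(2+\epsilon)r$.

*5) Recovery of $S$.* It suffices to show that every combination of at least two sources has more than $1.1r$ nonzero elements. The accepted nonzero $k$-sparse vectors are then exactly the sources, up to scale.

Condition on the supports. For a set $J$ of $p$ sources, let $U_J$ be the union of their supports. We claim that, almost surely, every $x$ with support exactly $J$ satisfies

$$\|Sx\|_0\ge|U_J|-p+1. \tag{23}$$

Otherwise, some $p\times p$ submatrix with rows in $U_J$ and columns $J$ annihilates a vector with no zero element. One of its rows is then a combination of the others, so it annihilates their whole null space. Given the other rows, fix a vector with no zero element in that null space. The remaining row contains an independent element with a density, so it annihilates this vector with probability zero. A finite union proves (23).

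Now consider the random supports, and let $p_0=\lfloor1/(10\theta)\rfloor$. For $p\le p_0$, the variable $|U_J|$ is binomial with mean at least $0.95pr$. It is at least $0.9pr$ except with probability $e^{-cpr}$. Since $r\ge C_0\ell^3$, a union bound covers all such $J$. For $p>p_0$, monotonicity gives $|U_J|\ge0.9p_0r\ge N/25$. By (10) and (23), for $p\ge2$,

$$\|Sx\|_0\ge\min(1.8r-2,\ N/25-L)\ge1.5r.$$

This completes the proof.

## Appendix G: Proof of Theorem 3

Fix a source $s$, and let $b$ be its weighted version. On the support, $|b_t|=\tau_t^{-2}$, where $\tau_t=E_t/\sqrt{|s_t|}$.

Realize the $\tau_t$ as the first points of independent Poisson processes with rates $\sqrt{|s_t|}$. After rescaling time, their superposition is a unit rate process with points $\Gamma_1<\Gamma_2<\cdots$. The $\tau_t$ correspond to distinct points of this process and include its first point. Hence

$$\lambda:=\frac{\|b\|_1}{\|b\|_\infty}\le\sum_{p\ge1}\Big(\frac{\Gamma_1}{\Gamma_p}\Big)^2. \tag{24}$$

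We have $\Pr(\Gamma_1>10\ell)=N^{-10}$ and $\Pr(\Gamma_p<p/2)\le e^{-p/6}$. Except with probability $O(N^{-10})$, therefore, $\Gamma_1\le10\ell$ and $\Gamma_p\ge p/2$ for all $p\ge100\ell$. On this event, (24) gives $\lambda\le C\ell$.

Let $j$ index the largest magnitude in $b$, and change the sign of $b$ so that $b_j>0$. Set $f=\mathrm{sign}(b)-\lambda e_j$. This vector is orthogonal to $b$ by the choice of $\lambda$, and to the other columns of $B$ by disjointness. Moreover, $\|f\|_2^2\le r+\lambda^2$. Conditionally on the weights, Lemma 4 applies under (13). A union bound shows that every column of $B$ appears among the solutions, up to scale.

Almost surely, $G$ is injective on $\mathrm{col}(B)+\mathrm{span}\{e_t:t\in T\}$ for every $|T|\le r$, because these finitely many spaces have dimension at most $M$. Thus every $r$-sparse solution belongs to $\mathrm{col}(B)$. Its support is a union of source supports, and it is minimal exactly when the solution is a multiple of one column.

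## Appendix H: Proof of Theorem 4

Take $\alpha=1-2\gamma$, so that $\alpha-\gamma>1/2$. Set

$$t=\lceil N^\gamma\rceil,\qquad L=t(D-1)+1,\qquad r=\lceil2N^{1-\gamma}\rceil.$$

Both $L$ and $r$ are $O(N^{1-\gamma})$. Divide the $N$ indexes into $t$ blocks of nearly equal size. For large $N$, each block has between $D$ and $r$ indexes.

Given $Z$, form $X\in\mathbb R^{N\times L}$ as follows. Cut each of the first $D-1$ columns of $Z$ into its $t$ pieces, padded with zeros. Append the last column $z$ of $Z$ without cutting it. Generate $\Phi$, run the supposed decoder on $(\Phi,\Phi X)$ for its polynomial time bound, and declare "planted" if it returns $X$.

Under the planted hypothesis, with probability $1-o(1)$, the vector $s$ is $r$-sparse and is nonzero on each block. Each block of $Z$ then has rank $D$ almost surely, so $X$ has rank $L$. Also, $s=Zo$ for a uniformly distributed unit vector $o$, whose last element is almost surely nonzero. Replacing $z$ by $s$ therefore gives a basis of $\mathrm{col}(X)$ consisting of $r$-sparse vectors. Thus $X$ has the form (1), and the test declares "planted" with probability at least $1/2-o(1)$.

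Under the null hypothesis, $z$ is a Gaussian vector independent of $\Phi$ and of the other columns of $X$. Since $M<N$, its component in the null space of $\Phi$ has a continuous distribution given the decoder's input. The decoder returns $X$ with probability zero. The test has constant advantage, contrary to Conjecture 1.
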